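# Sparse Classification on Sparse Data without Restricted Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Large classification datasets often have millions of features, of which each sample uses only a few. The usual guarantees for sparse logistic regression require a well-conditioned design, which such data need not provide. We show that sparsity of the samples can replace this requirement.

Consider a well-specified logistic or linear model with $s$ nonzero weights and true margins bounded by a constant, observed on $N$ samples with at most $k$ nonzero features each. The feature values, their correlations and the weights are otherwise arbitrary. We give three estimators of the margins. With high probability, their mean squared errors are at most

- $(2ks)^{O(\sqrt k/\varepsilon)}N^{-1+\varepsilon}\log^2N$, in time $(kN)^{O(\sqrt k/\varepsilon)}$, for any $\varepsilon\in(0,1]$;
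- $(2ks\log N)^{O(k)}/N$, in time $\mathrm{poly}(N,k)$;
- $O(s\log(kN)/N)$, in time $(2ks)^{O(s)}\mathrm{poly}(N)$.

None of these bounds depends on the number of features. The first two estimators do not return an $s$-sparse weight vector, which is unavoidable already for $k=3$ unless NP = RP. By comparison, $L_1$-regularized logistic regression can have constant error for arbitrarily large $N$ when $k=s=2$.

## 1 Introduction

Sparse logistic regression is a standard tool for text, advertising and security data. In these applications the samples are often sparse as well as the model. The *criteo* data used by Lu et al. [1] have a million features and about 40 nonzeros per sample. Their *url* data have 3.2 million features and about 120.

Lu et al. develop a distributed solver, proxCSL, for the $L_1$-regularized problem at this scale. They point out that sparse high-dimensional data tend to have strongly correlated features and badly conditioned objectives. Their error bounds, however, assume restricted strong convexity, as do the analyses they build on [2, 3]. The theory thus leaves out the situation that motivates the method.

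This difficulty is present even on one machine. Exhaustive search over $s$ of the $d$ features attains prediction error $O(s\log d/N)$ on every design, but takes time about $d^s$. For general ill-conditioned designs, no efficient method is known to learn from $\mathrm{poly}(s,\log d)$ samples, and there is evidence that none exists [4]. We ask whether sparse samples change this.

We first show that $L_1$ regularization can fail with two nonzeros per sample, and that finding an accurate $s$-sparse model is NP-hard with three. We then develop a boosting method that avoids both obstacles. For well-specified models with bounded margins, it learns from $(2ks)^{O(\sqrt k)}$ samples, in polynomial time for every fixed $k$. This holds however large $d$ is and however ill-conditioned the design. The exponent is notable because the relevant features can occur in about $s^k$ combinations.

Under the same assumptions, a variant with exponent $O(k)$ attains a $1/N$ rate up to logarithms. A third estimator matches the rate of exhaustive search, with $(2ks)^{O(s)}$ replacing $d^s$ in the running time. To our knowledge, these are the first such guarantees under noise that restrict the design only through the number of nonzeros per row.

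The results concern centralized computation. They establish what is possible in principle, and their constants are not practical at $k=40$.

## 2 Background and Related Work

### 2.1 Sparse logistic regression

Let $X\in\mathbb R^{N\times d}$ be a fixed matrix with at most $k$ nonzero entries in each row. After deleting zero columns, $d\le kN$. Let $w^*$ have at most $s$ nonzero entries, and write $\theta^*=Xw^*$. We assume throughout that

$$
y_i=\psi(\theta_i^*)+\xi_i,\qquad |\theta_i^*|\le M,\qquad \mu\le\psi'\le1\ \text{ on }[-M,M], \tag{1}
$$

where $\mu>0$ and the $\xi_i$ are independent with $\mathbb E e^{t\xi_i}\le e^{t^2/2}$ for all real $t$.

Logistic regression is the case $\psi(z)=1/(1+e^{-z})$, with $\mu=e^{-M}/4$. Linear regression is the case $\psi(z)=z$, with $\mu=1$. No bound is placed on $w^*$ or on the entries of $X$. We measure error by

$$
\operatorname{err}(\theta)=\frac1N\|\theta-\theta^*\|^2 ,
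$$

where $\|\cdot\|$ is the Euclidean norm. Section 4.4 treats prediction on new samples.

We take $N\ge3$, $k,s,M\ge1$, and a failure probability $\delta\le1/2$. The algorithms know these parameters, $\mu$ and $\psi$. Time counts real arithmetic operations, square roots and evaluations of $\psi$. From here on, $O(\cdot)$ hides only absolute constants.

Redefine $\psi$ outside $[-M,M]$ as its continuous extension with slope 1. This leaves the model unchanged and puts every difference quotient of $\psi$ in $[\mu,1]$. The excess loss

$$
\Phi(\theta)=\sum_i\int_{\theta_i^*}^{\theta_i}\big(\psi(z)-\psi(\theta_i^*)\big)\,dz
$$

then has a 1-Lipschitz gradient and satisfies

$$
\mu\|\theta-\theta^*\|^2\le2\Phi(\theta)\le\|\theta-\theta^*\|^2. \tag{2}
$$

### 2.2 Estimation without eigenvalue conditions

Without restricted eigenvalues, the standard Lasso bounds depend on $\|w^*\|_1$ and decay like $N^{-1/2}$. This loss is real [5, 6]. There are also conditional lower bounds for efficient estimators with sparse output [7] and for more general efficient estimators [4].

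Positive results need further structure. Examples are Gaussian designs with low-treewidth dependencies [8] or few outlying eigenvalues [9], partially rotated designs [10], and randomly placed supports [11]. For arbitrary Gaussian covariance and constant $s$, Kelner et al. [9] obtain near-optimal sample complexity in time about $d^{s-\Omega(1/s)}$.

Our closest methodological predecessor is [9]. It replaces the original features by a dictionary adapted to the design and combines this with boosting. We follow that plan, and our main contribution is the construction of dictionaries for all row-sparse matrices.

### 2.3 Sparse samples

Damaschke [12] showed that finding sparse exact solutions of row-sparse linear systems is fixed-parameter tractable in $(k,s)$. Theorem 3 is a statistical counterpart of his result. Daniely et al. [13] study tradeoffs between time and sample size for halfspaces on sparse samples, without sparsity of the weights.

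Our constructions borrow several tools. Volumetric spanners are due to Hazan and Karnin [14], and their computation by local search is analyzed in [15]. Peeling off many disjoint spanners resembles Koutis's method for graph sparsification [16]. Sorting columns into frequency levels and finding a lightly used level comes from lower bounds for depth-two circuits [17, 18]. The choice of pattern in Theorem 2 is the usual extremal argument for spread set families [19].

### 2.4 Challenges for sparse data

**The $L_1$ penalty.** An exact solver for the penalized objective can still return a poor model. The next example adapts the idea of [5, 6] to logistic loss.

**Proposition 1.** *For every $N$ divisible by 4, there is a logistic model with $k=s=2$, $M=1$ and features in $[0,1]$ on which $L_1$-regularized logistic regression has error at least $1/8$. This holds for every positive penalty and every label vector.*

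*Proof.* Let $\eta=1/(3N)$. On the first two features, take $N/4$ rows $(1,1-\eta)$ and $N/4$ rows $(1-\eta,1)$. Each remaining row has a single 1, in a feature of its own. With $w^*=(1/\eta,-1/\eta,0,\dots,0)$, the three kinds of rows have margins $1$, $-1$ and $0$.

Write the objective as the summed logistic loss plus $\lambda\|w\|_1$. If $\lambda\le1/4$, each private feature gets a weight of magnitude $\log((1-\lambda)/\lambda)\ge\log3$. The error then exceeds $1/2$.

If $\lambda>1/4$, comparison with $w=0$ gives $\|\hat w\|_1\le3N$. The fitted margins of the first two kinds then differ by at most $3N\eta=1$, while the true ones differ by 2. Their squared errors sum to at least $1/2$, so the error is at least $1/8$. ∎

**Sparse outputs.** Requiring an $s$-sparse answer keeps the problem hard. We use the exact-cover reduction of [20, 7].

**Proposition 2.** *Fix $c_1,c_2>0$. Suppose a randomized polynomial-time estimator returns an $s$-sparse $\hat w$ with $\operatorname{err}(X\hat w)\le s^{c_1}N^{-c_2}$, with probability at least $1/2$, for every logistic model with binary features, $k=3$ and $M=1$. Then NP = RP.*

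*Proof.* Exact cover by 3-sets is NP-complete even when each element lies in at most three sets [21]. Given an instance on $3s$ elements, let $X$ be its element-by-set incidence matrix. Repeat all rows equally often, so that $s^{c_1}N^{-c_2}<1/(3s)$ and $N$ is polynomial in $s$. Draw every label independently with mean $\psi(1)$.

If an exact cover exists, its indicator is a valid $w^*$. An $s$-sparse vector whose support is not an exact cover leaves some element with margin 0, and so has error at least $1/(3s)$. The estimator therefore finds an exact cover with probability at least $1/2$. ∎

**Rare features.** It is tempting to keep only the features of frequency at least $p$. At most $D=k/p$ features remain, and the omitted relevant ones affect at most an $sp$ fraction of the rows. Because large weights may cancel, the reduced model can be arbitrarily wrong on those rows.

Efficient methods for worst-case corruptions tolerate a fraction of about $1/D$ (see [22] for this threshold in robust subspace recovery). The product of our two bounds is $ks$ at every $p$, so no cutoff is guaranteed to work. Our main construction splits the rows in a way that lowers the dimension without raising the average fraction of corruptions.

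## 3 A boosting solver for sparse data

**Dictionaries.** The solver needs a small set of directions, one of which correlates with the gradient of $\Phi$.

**Definition 1.** *Let $\alpha\in(0,1]$. A finite set $\mathcal G\subset\mathbb R^N$ of unit vectors is an $(s,\alpha)$-dictionary for a matrix $Z$ if the following holds. Whenever $v=Zw$ with $w$ $s$-sparse, and $r_i=\gamma_iv_i$ with $\gamma_i\in[\mu,1]$ for all $i$, some $g\in\mathcal G$ satisfies*
$$\langle g,r\rangle^2\ge\alpha\|v\|^2.$$

All our dictionaries contain the $N$ coordinate vectors. We may therefore always replace $\alpha$ by $\max\{\alpha,\mu^2/N\}$.

**Outer steps.** The current estimate $\theta$ need not be a sparse combination of features. Its error nevertheless has the form

$$\theta^*-\theta=[X,\theta]\binom{w^*}{-1}.$$

This is an $(s+1)$-sparse combination of the columns of a matrix with at most $k+1$ nonzeros per row. We rebuild the dictionary for this matrix at each step, so neither sparsity parameter grows.

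> **Algorithm 1: Boosting**
>
> **Input:** $X$, $y$, and a deterministic procedure that returns an $(s+1,\alpha)$-dictionary $\mathcal G(\theta)$ of size at most $G$ for each matrix $[X,\theta]$.
>
> 1. Set $K=\lceil(4/\alpha)\log(NM^2)\rceil$ and $\zeta^2=2K\log(2G)+2\log(2/\delta)$.
> 2. Set $\theta=0$ and $\rho=M\sqrt N$.
> 3. While $\rho\ge8\zeta/\sqrt\alpha$:
>    - choose $g\in\pm\mathcal G(\theta)$ maximizing $\langle g,y-\psi(\theta)\rangle$;
>    - set $\theta\leftarrow\theta+(\sqrt\alpha\,\rho/4)g$, and then $\rho^2\leftarrow(1-\alpha/4)\rho^2$.
> 4. Return $\theta$.

**Spanners.** We remove ill-conditioning by expressing rows in terms of other rows. The following lemma is a form of the results in [14, 15].

**Lemma 1.** *Given finitely many vectors $z_i\in\mathbb R^D$, one can find in polynomial time a set $Q$ of at most $2D$ indices, and coefficients $c_{iq}$, such that for every $i$,*
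$$z_i=\sum_{q\in Q}c_{iq}z_q,\qquad\sum_{q\in Q}c_{iq}^2\le3.$$

*Proof.* If there are at most $2D$ vectors, take them all. Otherwise work in their span. Start with $2D$ vectors that include the basis chosen by Gram–Schmidt with largest-residual pivoting.

Put $V=\sum_{q\in Q}z_qz_q^\top$. The least squared coefficient norm for $z_i$ is $\tau_i=z_i^\top V^{-1}z_i$. Members of $Q$ have $\tau_q\le1$ and $\sum_{q\in Q}\tau_q\le D$. If some $\tau_i>3$, exchange $i$ for a member $q$ with $\tau_q\le1/2$. This multiplies $\det V$ by

$$(1+\tau_i)(1-\tau_q)+(z_i^\top V^{-1}z_q)^2\ge2.$$

Let $p_l$ be the pivot lengths. In the Gram–Schmidt basis, coordinate $l$ of every vector is at most $p_l$ in magnitude. Hadamard's inequality gives $\det V\le\prod_l2Dp_l^2$ throughout, while initially $\det V\ge\prod_lp_l^2$. Hence there are at most $D\log_2(2D)$ exchanges. ∎

**Cells.** A *cell* of a matrix $Z$ consists of a set $C$ of rows, a set $T$ of at most $D$ columns, and an integer $\ell\ge1$ with $2D\ell\le|C|$.

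Restrict the rows of $C$ to the columns $T$. Apply Lemma 1 and remove the selected rows, $\ell$ times in succession. This gives disjoint spanners $Q_1,\dots,Q_\ell$. Their union is the *boundary* of the cell, and the rest of $C$ is its *interior*. Each spanner represents every interior row.

For a boundary row $q$, let $c^q\in\mathbb R^N$ have entries $c_{iq}$ on the interior and zero elsewhere. The *atoms* of the cell are the nonzero vectors $c^q$, normalized.

**The level dictionary.** Let $Z$ have at most $k$ nonzeros per row and no zero columns. For $\varepsilon\in(0,1]$, set

$$
L=\lceil\sqrt k\rceil,\quad\kappa=\frac{\mu^2}{384},\quad
a=\Big\lceil\max\Big\{\frac{32k^3s}{\kappa},\,N^{\varepsilon/(14L)}\Big\}\Big\rceil,\quad
b=a^3,\quad D_t=2k^2b^{t-1}.
$$

Write $\deg_R(j)$ for the number of rows of $R$ in which column $j$ is nonzero. The dictionary consists of the coordinate vectors and all atoms produced by Algorithm 2, started on the set of all rows.

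> **Algorithm 2: Processing a nonempty set of rows $R$**
>
> 1. Give column $j$ *level* $t\ge1$ if $b^{-t}<\deg_R(j)/|R|\le b^{1-t}$. Fewer than $kb^t$ columns have level at most $t$.
> 2. For each $t\le L$, split the level-$t$ columns into $b$ groups of size at most $kb^{t-1}$.
> 3. For each row, take the least $t\le L$ at which it has at most $L$ nonzeros. One exists because $L^2\ge k$. The row's *type* is this $t$ together with the set of level-$t$ groups it meets.
> 4. For each class $C$ of rows of one type, let $T$ contain those groups and all columns of level below $t$. Then $|T|\le D_t$. Set $\ell=\lfloor|C|/(4aD_t)\rfloor$. If $\ell=0$, call $C$ *small*. Otherwise output the atoms of the cell $(C,T,\ell)$, with $D=D_t$.
> 5. Call $j\notin T$ *dangerous* for a cell if $\deg_C(j)>\kappa\ell/s$. For each column $j$ of $Z$, let $R_j$ be the union of:
>    - the boundaries of all cells formed in step 4;
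>    - the cells for which $j$ is dangerous;
>    - in each cell with $j\notin T$, the rows where $j$ is nonzero.
> 6. Process each nonempty $R_j$ recursively.

**The pattern dictionary.** For the same class of matrices, set

$$J=\lceil\log_2N\rceil,\qquad\kappa'=\frac{\mu^2}{384J^2},\qquad\tau=\frac{\kappa'}{8ks}.$$

For a set $P$ of columns, possibly empty, let $R_P$ be the set of rows that are nonzero in every column of $P$. If $R_P$ is nonempty, then $|P|\le k$. The dictionary consists of the coordinate vectors and the atoms produced by Algorithm 3 for all nonempty $R_P$.

> **Algorithm 3: Processing a pattern $P$**
>
> Set $C=R_P$. While $|C|\ge4k$:
>
> 1. If some $j\notin P$ has $\deg_C(j)\ge\tau|C|$, *mark* the first such $j$ and delete from $C$ the rows where it is nonzero.
> 2. Otherwise output the atoms of the cell $(C,P,\lfloor|C|/(4k)\rfloor)$, with $D=k$, and replace $C$ by its boundary.

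## 4 Theoretical Results

### 4.1 Boosting and cells

We begin by reducing estimation to the construction of dictionaries.

**Lemma 2.** *Algorithm 1 takes at most $K$ steps. With probability at least $1-\delta$, its output satisfies*
$$\operatorname{err}(\hat\theta)=O\!\left(\frac{\log(MN)\log(2G/\delta)}{\mu\alpha^2N}\right).$$

*Proof.* After $K$ steps we would have $\rho\le1$, so the loop ends by then.

The step lengths do not depend on $y$. Each dictionary is therefore determined by $X$ and the earlier choices of $g$. Over all sequences of choices, at most $2(2G)^K$ signed unit vectors can be examined, and this collection is independent of the noise. By a union bound, with probability at least $1-\delta$ all of them satisfy $|\langle g,\xi\rangle|\le\zeta$. Assume this event.

We show that $f:=\sqrt{2\Phi(\theta)}\le\rho$ throughout. This holds initially by (2). Put $r=\psi(\theta^*)-\psi(\theta)=-\nabla\Phi(\theta)$, so that $y-\psi(\theta)=r+\xi$. Definition 1 applies with $v=\theta^*-\theta$, and $\|v\|\ge f$. The chosen direction thus has

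$$\langle g,r\rangle\ge\sqrt\alpha f-2\zeta.$$

With $\eta=\sqrt\alpha\rho/4$, smoothness gives

$$2\Phi(\theta+\eta g)\le f^2-2\eta\sqrt\alpha f+4\eta\zeta+\eta^2.$$

The sum of the first two terms is convex in $f$, so on $[0,\rho]$ it is at most $(1-\alpha/2)\rho^2$. Since $\zeta\le\sqrt\alpha\rho/8$, the last two terms total at most $3\alpha\rho^2/16$. The right side is therefore at most $(1-\alpha/4)\rho^2$, which completes the induction.

At termination, (2) gives $\|\hat\theta-\theta^*\|^2\le64\zeta^2/(\alpha\mu)$. Substituting the value of $\zeta$ proves the claim. ∎

To analyze the dictionaries, fix $v=Zw\ne0$ and $r$ as in Definition 1, and let $S$ be the support of $w$. The *energy* of a set of rows is $E(R)=\sum_{i\in R}v_i^2$. Any $n$ rows with total energy $E$ supply a coordinate vector with

$$\langle e_i,r\rangle^2\ge\mu^2E/n. \tag{3}$$

Call a row of a cell *dirty* if it is nonzero in some column of $S\setminus T$, and *clean* otherwise.

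**Lemma 3.** *Let $\beta\in(0,1]$ and $\kappa_\beta=\mu^2\beta^2/24$. Suppose a cell has at most $\kappa_\beta\ell$ dirty rows, and its clean interior rows have energy at least $\beta E(C)>0$. Then one of its atoms satisfies*
$$\langle g,r\rangle^2\ge\kappa_\beta\frac{\ell}{|C|}E(C).$$

*Proof.* The spanners are disjoint, so at least $\ell/2$ of them are entirely clean. One of these, $Q$, has $E(Q)\le2E(C)/\ell$. Define

$$\phi=\sum_{q\in Q}v_qc^q.$$

Since $Q$ is clean, $\phi_i=\sum_{j\in T}Z_{ij}w_j$ on every interior row. In particular, $\phi_i=v_i$ on clean interior rows. On every row, Lemma 1 and Cauchy–Schwarz give $\phi_i^2\le3E(Q)\le6E(C)/\ell$.

The dirty rows therefore contribute at most $6\kappa_\beta E(C)$ to $\|\phi\|^2$. Separating clean and dirty rows,

$$\langle\phi,r\rangle\ge\mu\beta E(C)-\sqrt{6\kappa_\beta}\,E(C)=\tfrac12\mu\beta E(C).$$

On the other hand, $\sum_{q\in Q}\|c^q\|^2\le3|C|$. Taking the maximum over the atoms of the cell,

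$$\langle\phi,r\rangle\le\max_g|\langle g,r\rangle|\sum_{q\in Q}|v_q|\,\|c^q\|\le\max_g|\langle g,r\rangle|\sqrt{6|C|E(C)/\ell}.$$

The two inequalities give the result. ∎

### 4.2 Estimation in polynomial time

We can now prove the main result.

**Theorem 1.** *Assume (1), with at most $k$ nonzeros per row and $s$ nonzero weights. For every $\varepsilon\in(0,1]$, Algorithm 1 with the level dictionary runs in time $(kN)^{O(\sqrt k/\varepsilon)}\,\mathrm{poly}(1/\mu,\log2M)$. With probability at least $1-\delta$,*

$$
\operatorname{err}(\hat\theta)\le\Big(\frac{2ks}{\mu}\Big)^{O(\sqrt k/\varepsilon)}\,\frac{\log^2(MN/\delta)}{N^{1-\varepsilon}}.
$$

*Proof.* We analyze the dictionary for parameters $(k,s)$, and apply the result with $(k+1,s+1)$ at the end.

**The recursion is shallow.** We claim that $|R_j|\le|R|/a$ for every $j$. The boundary of a cell has at most $2D_t\ell\le|C|/(2a)$ rows, so all boundaries together contribute at most $|R|/(2a)$.

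Now take a cell whose type has level $t$, with $j\notin T$. Since $\ell\ge1$, we have $\ell\ge|C|/(8aD_t)$. If $j$ is dangerous, it follows that

$$|C|\le\frac{8aD_ts}{\kappa}\deg_C(j).$$

If $j$ is not dangerous, the cell contributes at most $\deg_C(j)$ further rows. In both cases its further contribution is bounded by the right side above.

A column outside $T$ that appears in this cell must have level greater than $t$. Hence $\deg_R(j)\le b^{-t}|R|$ whenever the cell makes a further contribution. Summing over the disjoint cells of each level, and then over levels, gives at most

$$
\sum_{t=1}^L\frac{8aD_ts}{\kappa}\,b^{-t}|R|
\le\frac{16k^3s}{\kappa a^2}|R|\le\frac{|R|}{2a}.
$$

This proves the claim. With the root at depth 0, the recursion has depth at most

$$H=\log N/\log a\le14L/\varepsilon.$$

Each call has at most $kN$ children and outputs at most $N$ atoms. The size of the dictionary and its construction time are thus $(kN)^{O(\sqrt k/\varepsilon)}$.

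**Some call retains its energy.** Among all calls, choose $R$ maximizing $(2s)^{\operatorname{depth}(R)}E(R)$. Comparison with the root and with the children of $R$ gives

$$E(R)\ge(2s)^{-H}\|v\|^2,\qquad E(R_j)\le\frac{E(R)}{2s}\quad\text{for all }j.$$

The set $U=R\setminus\bigcup_{j\in S}R_j$ therefore has energy at least $E(R)/2$.

Because $S$ is nonempty, $U$ contains no boundary row. By the definition of $R_j$, it contains no dirty row of any cell. Moreover, if a cell meets $U$, then no column of $S$ is dangerous for it. Such a cell has at most $\kappa\ell$ dirty rows.

**Some class supplies a direction.** The number $n$ of classes in $R$ satisfies $n\le L(b+1)^L\le ka^{4L}$. At least one class has

$$E(C\cap U)\ge\frac{E(C)}4+\frac{E(R)}{4n},$$

since the right sides sum to $E(R)/2$.

If this class is small, it has fewer than $4aD_t$ rows, and we apply (3). Otherwise it satisfies Lemma 3 with $\beta=1/4$, for which $\kappa_\beta=\kappa$. In either case the dictionary contains a vector with

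$$\langle g,r\rangle^2\ge\frac{\kappa E(R)}{32aD_tn}\ge a^{-7L}E(R).$$

The last step uses $D_t\le2k^2a^{3L-3}$ and $a\ge32k^3/\kappa$. We have an $(s,\alpha)$-dictionary with

$$\alpha^{-1}=(2s)^Ha^{7L}\le(2ks/\mu)^{O(\sqrt k/\varepsilon)}N^{\varepsilon/2}.$$

Lemma 2 gives the error bound. Replacing $\alpha$ by $\max\{\alpha,\mu^2/N\}$ bounds the number of steps by $O(N\mu^{-2}\log(MN))$, which gives the running time. ∎

Fix $M$, $\mu$ and $\delta$, and take $\varepsilon=1/2$. Theorem 1 then reaches any fixed accuracy with $(2ks)^{O(\sqrt k)}$ samples. The square root balances two costs. Searching $L$ levels allows dimension about $b^L$, while the least used of those levels gives about $b^{k/L}$ types.

When $N$ is very large, the pattern dictionary is better because it removes the factor $N^\varepsilon$.

**Theorem 2.** *Under the assumptions of Theorem 1, there is an estimator running in time $\mathrm{poly}(N,k,1/\mu,\log2M)$ such that, with probability at least $1-\delta$,*

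$$
\operatorname{err}(\hat\theta)\le\Big(\frac{2ks\log N}{\mu}\Big)^{O(k)}\,\frac{\log^2(MN/\delta)}{N}.
$$

*Proof.* Each marking step of Algorithm 3 multiplies $|C|$ by at most $1-\tau$, and each cell step at least halves it. One run therefore marks at most $J/\tau$ columns and forms at most $J$ cells.

Let $\Lambda=2(s+J/\tau)$, and choose $P$ maximizing $\Lambda^{|P|}E(R_P)$. Write $E=E(R_P)$. Then

$$E\ge\Lambda^{-k}\|v\|^2,\qquad E(R_{P\cup\{j\}})\le E/\Lambda\quad\text{for }j\notin P.$$

The rows of $R_P$ that contain a marked column or a column of $S\setminus P$ thus have energy at most $E/2$. Every other row is either a clean interior row of some cell, or one of the fewer than $4k$ rows left at the end.

If the leftover rows have energy at least $E/4$, then (3) gives squared correlation at least $\mu^2E/(16k)$. Otherwise some cell has clean interior energy at least $E/(4J)$. That cell has at most $s\tau|C|\le\kappa'\ell$ dirty rows, because $\ell\ge|C|/(8k)$. Lemma 3 applies with $\beta=1/(4J)$.

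In both cases we obtain an $(s,\alpha)$-dictionary with

$$\alpha=\frac{\kappa'}{32kJ\Lambda^k},\qquad\Lambda=O(ksJ^3/\mu^2).$$

Each row belongs to at most $2^k$ sets $R_P$. If $\Lambda^k<N$, then $2^k<N$, so the dictionary has size $O(N^2)$ and can be built in polynomial time. If $\Lambda^k\ge N$, use only the coordinate vectors, which already give $\alpha=\mu^2/N\ge\mu^2\Lambda^{-k}$. Applying Lemma 2 with $(k+1,s+1)$, as before, completes the proof. ∎

### 4.3 The rate of exhaustive search

Proposition 2 rules out polynomial time for an $s$-sparse output, unless NP = RP. The exponential part of the cost can nevertheless be made independent of $d$.

**Theorem 3.** *Under the assumptions of Theorem 1, one can compute an $s$-sparse $\hat w$ in time $(2ks)^{O(s)}\,\mathrm{poly}(N,1/\mu,\log2M)$ such that, with probability at least $1-\delta$,*

$$\operatorname{err}(X\hat w)=O\!\left(\frac{s\log(d/\delta)}{\mu^2N}\right),\qquad d\le kN.$$

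*Proof.* For a subspace $V\subset\mathbb R^N$ with orthogonal projector $\Pi_V$, define

$$m_V(j)=\sum_{i:X_{ij}\ne0}(\Pi_V)_{ii}.$$

We use two facts. First, row sparsity gives $\sum_jm_V(j)\le k\dim V$. Second, every $u\in V$ has $u_i^2\le(\Pi_V)_{ii}\|u\|^2$. The rows meeting a set $B$ of columns therefore carry at most a fraction $\sum_{j\in B}m_V(j)$ of $\|u\|^2$.

Write $V_A$ for the span of the columns in $A$.

**Approximate projection.** Given $u\in\mathbb R^N$, form a search tree of depth $s$, starting from $A=\varnothing$. The children of $A$ are the sets $A\cup\{j\}$ with $j\notin A$ and

$$m_{V_A+\operatorname{span}(u)}(j)\ge1/(2s).$$

There are at most $2ks(s+1)$ children. Fit $u$ by least squares at every node, and let $w'$ be the best fit.

Follow a maximal path whose sets stay inside $S=\operatorname{supp}(w^*)$, ending at $A$. The vector $e=u-X_Aw_A^*$ has at most half its squared norm on the rows meeting $S\setminus A$. On all other rows it equals $u-\theta^*$. Hence

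$$\|Xw'-u\|\le\|e\|\le\sqrt2\,\|u-\theta^*\|. \tag{4}$$

**Nearly orthogonal clusters.** A *cluster* is a set of at most $2s$ columns obtained from a single column by repeatedly adding to the current set $A$ a column $j$ with $m_{V_A}(j)\ge1/(32s^3)$. Each addition has at most $64ks^4$ choices, so there are at most $d(64ks^4)^{2s}$ clusters.

Let $v=Xw$ with $w$ $2s$-sparse. Grow a cluster within the support of $w$ until it cannot be extended there. Remove it and repeat. This partitions the support into clusters $A_l$ and writes $v=\sum_lv_l$, with $v_l\in V_{A_l}$.

For $l<l'$, maximality gives $\sum_{j\in A_{l'}}m_{V_{A_l}}(j)\le1/(16s^2)$. Since $v_{l'}$ vanishes outside the rows meeting $A_{l'}$,

$$|\langle v_l,v_{l'}\rangle|\le\frac{\|v_l\|\,\|v_{l'}\|}{4s}.$$

There are at most $2s$ parts, so $\sum_l\|v_l\|^2\le2\|v\|^2$. Cauchy–Schwarz then gives $\sum_l\sqrt{|A_l|}\,\|v_l\|\le2\sqrt s\,\|v\|$. Consequently,

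$$
v\in2\sqrt s\,\|v\|\,\mathcal B,\qquad
\mathcal B=\operatorname{conv}\bigcup_{A\text{ cluster}}\{u\in V_A:\|u\|\le|A|^{-1/2}\}. \tag{5}
$$

**The noise.** A $1/2$-net of the unit sphere of $V_A$ gives

$$\Pr(\|\Pi_{V_A}\xi\|>2t)\le5^{|A|}e^{-t^2/2}.$$

Take $t^2=2|A|\log(10d/\delta)$ and sum over all nonempty sets $A$. With probability at least $1-\delta$,

$$\sup_{u\in\mathcal B}|\langle u,\xi\rangle|\le\zeta_0:=\sqrt{8\log(10d/\delta)}.$$

Assume this event.

**Halving the error.** Suppose $w$ is $s$-sparse, $\|Xw-\theta^*\|\le\rho$, and $\rho\ge800\sqrt s\,\zeta_0/\mu$. By (5), the set $\mathcal K=Xw+2\sqrt s\rho\,\mathcal B$ contains $\theta^*$. Its diameter is at most $4\sqrt s\rho$.

Minimize the convex loss

$$\mathcal L(\theta)=\sum_i\int_0^{\theta_i}(\psi(z)-y_i)\,dz$$

over $\mathcal K$ by the Frank–Wolfe method. Each step requires one projection per cluster. For a convex function with a 1-Lipschitz gradient on a compact convex set of diameter $\Delta$, $n$ steps give suboptimality at most $2\Delta^2/(n+2)$ [23]. Thus $\lceil6400s/\mu\rceil$ steps produce $u\in\mathcal K$ with

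$$
\Phi(u)=\mathcal L(u)-\mathcal L(\theta^*)+\langle\xi,u-\theta^*\rangle
\le\frac{\mu\rho^2}{200}+4\sqrt s\rho\zeta_0\le\frac{\mu\rho^2}{100}.
$$

By (2), $\|u-\theta^*\|\le\rho/\sqrt{50}$. By (4), approximate projection gives an $s$-sparse $w'$ with

$$\|Xw'-\theta^*\|\le(1+\sqrt2)\rho/\sqrt{50}<\rho/2.$$

Start from $w=0$ and $\rho=M\sqrt N$. After $O(\log(MN))$ halvings we reach $\rho<800\sqrt s\,\zeta_0/\mu$, which proves the theorem. ∎

### 4.4 Prediction on new samples

Although the first two estimators only assign margins to the given rows, they also predict out of sample.

**Corollary 1.** *Let $x$ have any distribution on $k$-sparse vectors. Let $y\mid x$ follow a logistic model with $s$-sparse $w^*$ and $|x^\top w^*|\le M$ almost surely. Let $\mathcal E$ be the error bound of any one of Theorems 1–3, with $d$ replaced by $kN$. From $N-1$ independent labeled samples, one run of that estimator predicts at a fresh point with expected excess logistic loss at most $\mathcal E/4+M^2\delta$.*

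*Proof.* Insert the fresh point at a uniformly random position $I$ among the $N$ rows. Replace each observed label by $\tilde y_i=2B_iy_i$, where the $B_i$ are independent fair bits, and set $\tilde y_I=0$. Run the estimator and return $\hat\theta_I$, clipped to $[-M,M]$.

Compare this with an experiment in which all $N$ rows have labels and independent fair bits. Given $X$, the responses in that experiment are independent, lie in $[0,2]$, and have means $\psi(\theta_i^*)$. They satisfy (1) by Hoeffding's lemma. The expected squared error at $I$, after clipping, is therefore at most $\mathcal E+4M^2\delta$.

Our procedure is this experiment conditioned on $B_I=0$, an event of probability $1/2$. Its expected squared error is at most twice as large. Finally, logistic loss has second derivative at most $1/4$, so its excess is at most one eighth of the squared margin error. ∎

## 5 Conclusion

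For well-specified models with bounded margins, sparsity of the samples permits sparse regression without any conditioning assumption. For fixed $k$, polynomial time and a number of samples polynomial in $s$ suffice, with sample exponent $O(\sqrt k)$. The rate of exhaustive search is attainable in time that is exponential only in $s\log(2ks)$.

We have not shown that the exponent $\sqrt k$ is necessary, and we do not know whether $\mathrm{poly}(k,s)$ samples suffice in polynomial time. Two further questions matter for the setting of [1]. One is whether the exponential dependence on the logistic margin bound can be removed. The other is whether these estimators can be implemented in a few communication-efficient rounds.

## References

[1] F. Lu, R. R. Curtin, E. Raff, F. Ferraro, J. Holt. High-dimensional distributed sparse classification with scalable communication-efficient global updates. *KDD*, 2024. arXiv:2407.06346.

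[2] M. I. Jordan, J. D. Lee, Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.

[3] S. Negahban, P. Ravikumar, M. J. Wainwright, B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 2012.

[4] A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. *TCC*, 2024.

[5] R. Foygel, N. Srebro. Fast-rate and optimistic-rate error bounds for L1-regularized regression. arXiv:1108.0373, 2011.

[6] Y. Zhang, M. J. Wainwright, M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 2017.

[7] Y. Zhang, M. J. Wainwright, M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

[8] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

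[9] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. *NeurIPS*, 2023. arXiv:2305.16892.

[10] R.-D. Buhai. Lasso and partially-rotated designs. arXiv:2505.11093, 2025.

[11] G. Chandrasekaran, R. Meka, K. Stavropoulos. Sparse linear regression is easy on random supports. Preprint, 2025.

[12] P. Damaschke. Sparse solutions of sparse linear systems: fixed-parameter tractability and an application of complex group testing. *Theoretical Computer Science*, 2013.

[13] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.

[14] E. Hazan, Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *JMLR*, 2016.

[15] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

[16] I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. *SPAA*, 2014.

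[17] J. Radhakrishnan, A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM Journal on Discrete Mathematics*, 2000.

[18] A. Gál, K. A. Hansen, M. Koucký, P. Pudlák, E. Viola. Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. *IEEE Transactions on Information Theory*, 2013.

[19] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

[20] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 1995.

[21] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979. Problem SP2.

[22] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[23] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
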